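# Computing Optimistic Backward Responsibility: A Dichotomy for ω-Regular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterexample shows that a system violates its specification, but not which decisions are to blame. *Backward responsibility* distributes the blame among the states by means of the Shapley value. Its optimistic variant is known to be computable in polynomial time for reachability objectives, whereas its complexity for Büchi and parity objectives has remained open.

This paper classifies the computation of optimistic responsibility values of individual states, in explicitly given systems with a simple lasso-shaped counterexample, for every fixed ω-regular objective. If the objective has a decidable property that we call *detour tolerance*, then exact values are computable in polynomial time. Otherwise, computing them is #P-hard. Büchi and generalised Büchi objectives are on the tractable side. For stutter-invariant objectives on the hard side, including co-Büchi objectives, it is moreover NP-complete to decide whether a state is responsible at all and PP-complete to compare its value with a threshold. The same follows for the class of parity objectives.

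## 1 Introduction

When a model checker refutes a linear-time specification, it returns a lasso-shaped run. Such a run can be long, and most of its decisions may have no bearing on the failure. A developer therefore needs to know which states could have changed the outcome and how much each of them matters.

One family of answers builds on actual causality. It asks how many modifications of the system are needed before a given item becomes critical, either for the system as a whole [7] or along a counterexample [5]. Another family treats the states as agents of a cooperative game and uses the Shapley value [18]. Mascle et al. [13] introduced this approach for temporal specifications and showed that computing the values is #P-hard already for reachability.

Baier et al. [1] adapted the Shapley approach to a given counterexample. The states of the counterexample repeat their observed choice unless they belong to the coalition. The remaining states outside the coalition either work against the objective (*pessimistic* responsibility) or towards it (*optimistic* responsibility). The pessimistic variant inherits the hardness from [13]. The optimistic variant is computable in polynomial time for safety objectives when the counterexample ends in a bad state.

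The closest work to ours is that of Baier, Klatt, Klüppelholz, Korn and Lehmann [3]. They extend the polynomial algorithm to reachability objectives, where, as in [1], every responsible state can avert the failure on its own. For Büchi objectives, states may have to cooperate. The authors determine the set of responsible states in polynomial time, but for the values they only prove membership in #P and point to the exponential number of minimal winning coalitions as an obstacle. For parity objectives, they leave open even the complexity of finding the responsible states.

These questions are instances of a more general one: for which specifications can optimistic responsibility be computed efficiently?

**Contribution.** We answer this question for all ω-regular objectives. Throughout, the agents are individual states, the system is given explicitly and the counterexample is a simple lasso.

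- We introduce *detour tolerance*, a condition on inserting loops into accepted words. It is decidable in polynomial space from a Büchi automaton. For every fixed objective with this property, optimistic responsibility values are computable in polynomial time. For every other fixed ω-regular objective, computing them is #P-hard (Theorem 4.1).
- For stutter-invariant objectives, which include all LTL formulas without the next operator, the same condition also classifies the decision problems. Without detour tolerance, the positivity problem is NP-complete and the threshold problem is PP-complete (Theorem 4.2).
- We settle the optimistic cases left open in [3] (Section 5). For Büchi objectives, a value can be computed with $O(n^4)$ arithmetic operations after polynomial preprocessing, where $n$ is the length of the lasso. For parity objectives, all three problems are hard already with two colours.

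**Related techniques.** Khalil and Kimelfeld [11] prove a dichotomy for the Shapley value of edges under regular path queries, where only languages with words of length at most two are tractable. Our tractable class is much richer, because the counterexample links all agents by a path that is always available. Detour tolerance is modelled on the inequality $1\le x^\omega$, which characterises the polynomial closure of the group languages over finite words [16]. Our use of intervals develops the analysis of backward jumps in [3], and our counting step is the usual parallel simulation of the layers of a $k$-OBDD [6]. The hardness proofs adapt the linear-system method of Livshits et al. [12] and the forbidden-pairs construction of Gabow et al. [10].

## 2 Preliminaries

We fix the notation for transition systems, ω-regular languages and Shapley values. Background can be found in [2, 15].

**Transition systems.** A *transition system* over a finite alphabet $\Sigma$ is a tuple $\mathcal T=(S,\to,s_{\mathit{init}},\lambda)$ with a finite set of states $S$, a transition relation $\to$, an initial state $s_{\mathit{init}}$ and a labelling $\lambda\colon S\to\Sigma$. A *run* is an infinite path from $s_{\mathit{init}}$, and its *trace* is its sequence of labels. The *word* of a path $t_0t_1t_2\ldots$ is $\lambda(t_1)\lambda(t_2)\ldots$. The first label is omitted so that concatenating paths concatenates their words.

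An *objective* is an ω-regular language $L\subseteq\Sigma^\omega$. It is *stutter-invariant* if membership of $a_0^{k_0}a_1^{k_1}\ldots$ never depends on the exponents $k_i\ge1$. A *counterexample* is a run
$$\rho=r_0\ldots r_{\ell-1}(r_\ell\ldots r_{n-1})^\omega$$
whose trace is not in $L$ and which is *simple*, i.e. $r_0,\ldots,r_{n-1}$ are pairwise distinct. We call $0,\ldots,n-1$ *positions*. For $i\le j$, we write $\rho(i,j]$ for the word of the path $r_i\ldots r_j$.

**Semigroups.** For every objective $L$, there is a morphism $h\colon\Sigma^+\to M$ onto a finite semigroup such that

- **(R1)** if $h(u_i)=h(v_i)$ for all $i\in\mathbb N$, then $u_0u_1\ldots\in L$ if and only if $v_0v_1\ldots\in L$, and
- **(R2)** words with the same image end in the same letter.

To obtain $h$, take a Büchi automaton for $L$. Let $h(u)$ record the last letter of $u$ and, for every pair of automaton states, whether $u$ leads from the first to the second and whether it can do so through an accepting state [15].

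We call $h(u)$ the *class* of $u$. A word $e\in\Sigma^+$ is *idempotent* if $h(ee)=h(e)$. We fix $\kappa\ge1$ such that $x^\kappa$ is idempotent for all $x\in\Sigma^+$. A class is *long* if it contains infinitely many words, and a word is long if its class is. Idempotent words, words of length greater than $|M|$ and words with a long factor are long.

**Shapley values.** Let $\gamma\colon2^S\to\{0,1\}$ be monotone. A pair $(C,s)$ with $s\notin C$ is *switching* if $\gamma(C)=0$ and $\gamma(C\cup\{s\})=1$. The *Shapley value* of $s$ is
$$\mathit{Shap}_\gamma(s)=\sum_{(C,s)\text{ switching}}\frac{|C|!\,(|S|-|C|-1)!}{|S|!}=\int_0^1\Pr\nolimits_\xi[(C,s)\text{ is switching}]\,d\xi. \tag{1}$$
In the second expression, due to Owen [14], every agent other than $s$ joins $C$ independently with probability $\xi$. It shows that agents on which $\gamma$ does not depend can be removed without changing the other values.

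## 3 Optimistic responsibility and detours

This section recalls optimistic responsibility from [1, 3] and introduces the property that determines its complexity. Let $\mathcal T$ be a transition system with objective $L$ and counterexample $\rho$.

**Definition 3.1 (Optimistic responsibility).** For $C\subseteq S$, the *engraved system* $\mathcal T_C$ is obtained from $\mathcal T$ by deleting, at every state $r_i\notin C$, all outgoing transitions except the one taken by $\rho$. The coalition $C$ is *winning* if $\mathcal T_C$ has a run with trace in $L$. The *responsibility* $\mathit{Resp}(s)$ is the Shapley value of $s$ for the function that maps exactly the winning coalitions to $1$.

In [3], winning is defined by a two-player game in which the opponent only owns states with a single transition. This amounts to the existence of a run, provided strategies may use memory, as in [13]. For the objectives of [3], memory makes no difference. As $\mathcal T_C$ only depends on the states of $C$ that lie on $\rho$, all other states have responsibility $0$.

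**Definition 3.2 (Responsibility problems).** Fix $L$. The input consists of $\mathcal T$, $\rho$ and a state $s$. The *computation problem* asks for $\mathit{Resp}(s)$. The *positivity problem* asks whether $\mathit{Resp}(s)>0$. The *threshold problem* asks whether $\mathit{Resp}(s)$ exceeds a rational number given in binary.

A run that reaches a state of $\rho$ outside the coalition must follow $\rho$ for a while before it can deviate again. The next definition describes when such a delay is acceptable.

**Definition 3.3 (Detour tolerance).** A *detour after* $u\in\Sigma^+$ is an idempotent word that ends in the same letter as $u$. The objective $L$ is *detour-tolerant* if the following hold for all $u,v\in\Sigma^+$ and every detour $e$ after $v$.

- **(D1)** If $|u|\ge2$, $f$ is a detour after $u$ and $w\in\Sigma^\omega$, then
$$uvw\in L\quad\Longrightarrow\quad uvew\in L\ \text{ or }\ ufvew\in L.$$
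- **(D2)** If $f$ is idempotent and $z\in\Sigma^*$, then
$$u(fvz)^\omega\in L\quad\Longrightarrow\quad u(fvez)^\omega\in L.$$

**Example 3.4.** Let $\Sigma=\{a,b,c\}$. The objectives $\lozenge a$, $\square\lozenge a$ and $\lozenge(a\wedge\lozenge(b\wedge\lozenge c))$ are detour-tolerant, because they are preserved by arbitrary insertions. So is $\lozenge(a\wedge\bigcirc b)$, because a detour inserted between $a$ and $b$ ends in $a$. In contrast, $\lozenge(a\wedge\bigcirc b\wedge\bigcirc\bigcirc c)$ violates (D1) with $u=cc$, $f=c^\kappa$, $v=ab$, $e=b^\kappa$ and $w=c^\omega$.

**Proposition 3.5.** *Detour tolerance does not depend on the choice of $h$. It is decidable in polynomial space from a nondeterministic Büchi automaton for $L$.*

*Proof.* Consider a violation with respect to $h$, and let $h'$ be another choice. Replace $e$ and $f$ by powers that are idempotent for $h'$. This preserves their $h$-classes and last letters, so by (R1) it yields a violation with respect to $h'$.

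For fixed $u,v,e,f$, the words $w$ that violate (D1) form an ω-regular set. Hence $w$ can be chosen of the form $w_1w_2^\omega$. Apart from the condition $|u|\ge2$, being a violation then only depends on the classes of at most six finite words. A nondeterministic machine guesses these words letter by letter and stores only their classes, which have polynomial size for the morphism from Section 2. Whether $xy^\omega\in L$ is decidable from $h(x)$ and $h(y)$ in polynomial time. The claim follows by Savitch's theorem. ∎

## 4 Complexity of optimistic responsibility

This section proves the two classification theorems. Table 1 summarises them and compares them with the bounds from [3]. Hardness for #P refers to polynomial-time Turing reductions. Hardness for NP and PP refers to polynomial-time many-one reductions.

**Table 1.** Complexity of the optimistic problems. Parentheses give the previous upper bounds from [3].

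| Objective | Positivity | Threshold | Computation |
|---|---|---|---|
| Reachability | in P [3] | in P [3] | in FP [3] |
| Büchi | in P [3] | in P (PSPACE) | in FP (#P) |
| Parity | NP-complete (NP) | PP-complete (PSPACE) | #P-hard (#P) |
| Fixed, detour-tolerant | in P | in P | in FP |
| Fixed, not detour-tolerant | in NP | #P-hard | #P-hard |
| Fixed, not detour-tolerant, stutter-invariant | NP-complete | PP-complete | #P-hard |

**Theorem 4.1 (Dichotomy for responsibility values).** *Let $L$ be a fixed ω-regular objective.*

*(a) If $L$ is detour-tolerant, then the optimistic computation, threshold and positivity problems are solvable in polynomial time.*

*(b) Otherwise, the optimistic computation and threshold problems are #P-hard.*

*The same dichotomy holds for counting the switching pairs of a state.*

**Theorem 4.2 (Stutter-invariant objectives).** *Let $L$ be a fixed stutter-invariant ω-regular objective that is not detour-tolerant. Then the optimistic positivity problem is NP-complete and the optimistic threshold problem is PP-complete. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates the values within any multiplicative factor.*

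### 4.1 Computing the values for detour-tolerant objectives

Throughout this subsection, $L$ is fixed and detour-tolerant. Constants, including the degree of the running time, may depend on $L$.

*Proof sketch for Theorem 4.1(a).* We decide whether $C$ is winning by reading $C$ a constant number of times in the order of $\rho$ with logarithmic memory. Such a procedure can be turned into a counting algorithm (Lemma 4.3). Each strongly connected component of $\mathcal T_C$ that meets $\rho$ does so in an interval. We colour the positions with constantly many colours so that positions of the same colour in a component are interchangeable (Lemma 4.5). Every component then has a summary of constant size (Lemma 4.6), and one pass determines what can be won after a long prefix (Lemma 4.7). The first few steps of a run are handled separately (Lemma 4.8).

A *scan* reads the bits $[r_i\in C]$ for $i=n-1,\ldots,0$ and has a memory of $O(\log n)$ bits. In each step, the new memory content is computed in polynomial time from $\mathcal T$, $\rho$, $i$, the current bit and the old content. Thus the system is freely accessible and only the knowledge about $C$ is restricted.

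**Lemma 4.3 (From scans to values).** *Suppose that a constant number of scans, each starting with the memory left by its predecessor, decides whether $C$ is winning. Then responsibility values and numbers of switching pairs are computable in polynomial time.*

*Proof.* Let there be $K$ scans, and let $\mu_0$ be the initial memory content. Enumerate the polynomially many sequences $\mu_1,\ldots,\mu_K$ of contents in which $\mu_K$ is accepting. For each sequence, run all scans simultaneously, starting the $j$-th one from $\mu_{j-1}$. Dynamic programming over the position, the $K$ current contents and the number of ones read counts, for each size, the subsets of $\{r_0,\ldots,r_{n-1}\}$ on which the $j$-th scan ends in $\mu_j$ for every $j$. Each winning subset is counted for exactly one sequence, and no losing subset is counted.

For a state $s$ on $\rho$, do this once with the bit of $s$ fixed to $1$ and once with it fixed to $0$, not counting that bit towards the size. By monotonicity, the differences are the numbers of switching pairs of each size. Equation (1) yields $\mathit{Resp}(s)$. Each state outside $\rho$ merely doubles the number of switching pairs. ∎

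We first derive a stronger insertion property from (D1) and (D2). For $x,y\in\Sigma^+$, write $x\sqsubseteq y$ if, for all long $u$, all $v,z\in\Sigma^*$ and all $w\in\Sigma^\omega$,
$$uxw\in L\Rightarrow uyw\in L\qquad\text{and}\qquad u(vxz)^\omega\in L\Rightarrow u(vyz)^\omega\in L.$$
This is a preorder that is compatible with concatenation and only depends on $h(x)$ and $h(y)$.

A word $d\in\Sigma^*$ is *harmless after* a letter $a$ if $ad$ ends in $a$ and $a\sqsubseteq ad$. In that case, $x\sqsubseteq xd$ for every $x$ ending in $a$. Consequently, products of words that are harmless after $a$ are harmless after $a$.

**Lemma 4.4 (Inserting detours).**

*(a) Every detour after a letter $a$ is harmless after $a$.*

*(b) If $u$ is long, $x_i\sqsubseteq y_i$ for all $i\ge1$ and $ux_1x_2\ldots\in L$, then $uy_1y_2\ldots\in L$.*

*Proof.* For (a), we first show that
$$uw\in L\ \Rightarrow\ uew\in L\qquad\text{if $u$ is long and $e$ is a detour after $u$.}\tag{2}$$
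By (R1) and (R2), we may assume $|u|\ge|M|+2$. Two prefixes of $u$ of length at least $2$ then have the same class. So $u=u_1gu_2$ with $|u_1|\ge2$, $g$ non-empty and $h(u_1g)=h(u_1)$. By (R2), $f=g^\kappa$ is a detour after $u_1$. Apply (D1) to $u_1$ and $v=gu_2$. As $h(u_1f)=h(u_1)$, both alternatives are equivalent to $uew\in L$. This proves (2).

Now let $e$ be a detour after $a$. The first implication required for $a\sqsubseteq ae$ is (2) applied to $ua$. For the second, let $u$ be long and $u(vaz)^\omega\in L$. The words $x=(vaz)^\kappa$ and $y=(vaez)^\kappa$ are idempotent, and $y$ arises from $x$ by $\kappa$ insertions of $e$, each directly after an $a$. We have $u(xx)^\omega\in L$. Applying (D2) $\kappa$ times with $f=x$ gives
$$u(xy)^\omega=ux(yx)^\omega\in L.$$
Applying it $\kappa$ times with $f=y$ gives $ux(yy)^\omega\in L$. Finally, $\kappa$ applications of (2) turn the remaining $x$ into $y$. Hence $uy^\omega=u(vaez)^\omega\in L$.

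For (b), Ramsey's theorem provides indices $1<i_1<i_2<\ldots$ such that the pair
$$\big(h(x_{i_k}\ldots x_{i_{k+1}-1}),\ h(y_{i_k}\ldots y_{i_{k+1}-1})\big)$$
does not depend on $k$. Let $x=x_1\ldots x_{i_1-1}$ and $x'=x_{i_1}\ldots x_{i_2-1}$, and define $y,y'$ in the same way. Then $x\sqsubseteq y$ and $x'\sqsubseteq y'$. By (R1), $uxx'^\omega\in L$. Therefore $uxy'^\omega\in L$ and then $uyy'^\omega\in L$. The claim follows by (R1). ∎

Write $i\rightsquigarrow j$ if $i<j$ and $\rho(i,j]$ is a detour after $\lambda(r_i)$. Let $R$ be a constant such that every colouring of the edges of a complete graph on $R$ vertices with $|M|$ colours has a monochromatic triangle. Then
$$\text{every set of $R$ positions contains $j,k$ with }j\rightsquigarrow k.\tag{3}$$
Indeed, it contains $i<j<k$ such that $\rho(i,j]$, $\rho(j,k]$ and $\rho(i,k]$ have the same class. So $\rho(j,k]$ is idempotent, and by (R2) it ends in $\lambda(r_j)$.

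**Lemma 4.5 (Colouring the counterexample).** *One can compute in polynomial time a map $\chi$ from positions to $\{1,\ldots,R\}$ such that, for every $C$ and all $i,j$ with $\chi(i)=\chi(j)$, the following holds. The states $r_i$ and $r_j$ have the same label $a$. If $r_j$ is reachable from $r_i$ in $\mathcal T_C$, then it is reachable by a path whose word is harmless after $a$.*

*Proof.* Let $i\trianglelefteq j$ if $i\le j$ and $\rho(i,j]$ is harmless after $\lambda(r_i)$. This is a partial order in which comparable positions have the same label. It is computable in polynomial time, because harmlessness of a non-empty word only depends on its class and the letter.

By (3) and Lemma 4.4(a), there is no antichain of size $R$. By Dilworth's theorem [8], the positions can be partitioned into fewer than $R$ chains. Such a partition can be found by bipartite matching [9]. Let $\chi$ number the chains.

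Let $\chi(i)=\chi(j)$. If $i\le j$, follow $\rho$. If $j<i$, let $x$ be the word of any path from $r_i$ to $r_j$ in $\mathcal T_C$. The word $d=\rho(j,i]$ is harmless after $a$, and $x^\kappa$ is a detour after $a$. Hence
$$a\ \sqsubseteq\ ax^\kappa\ \sqsubseteq\ a(xd)^{\kappa-1}x,$$
and $(xd)^{\kappa-1}x$ is the word of a path from $r_i$ to $r_j$ in $\mathcal T_C$. ∎

The following notions describe $\mathcal T_C$ in terms of positions. An *excursion* is a path with at least one transition that starts and ends on $\rho$ and has no inner state on $\rho$. An *arc* is a triple $(i,m,j)$ such that some excursion from $r_i$ to $r_j$ has a word of class $m$. The arc is *active* if such an excursion exists in $\mathcal T_C$.

A *configuration* is a pair $(i,q)$, where $q\in M$ is the class of a word $u$ ending in $\lambda(r_i)$. It is *long* if $q$ is long. It is *winning* if $\mathcal T_C$ has an infinite path from $r_i$ whose word $w$ satisfies $uw\in L$. It *escapes* if such a path exists that never returns to $\rho$. Thus $C$ is winning if and only if $(0,h(\lambda(r_0)))$ is winning.

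Whether $(i,m,j)$ is active and whether $(i,q)$ escapes depend on $C$ only through the bit $[r_i\in C]$. Both are decidable in polynomial time by a product with $M$ or with a Büchi automaton for $L$.

The *profile* of position $i$ with respect to $C$ is
$$P(i)=\{q\mid(i,q)\text{ is a long winning configuration}\}.$$
The class of a long configuration $(i,q)$ contains a word $u'\lambda(r_i)$ with $u'$ long. Harmless words may be inserted after this word. By Lemma 4.5, it follows that
$$i\le j\text{ and }\chi(i)=\chi(j)\quad\Longrightarrow\quad P(j)\subseteq P(i).\tag{4}$$

A *component* is a maximal set of positions whose states are mutually reachable in $\mathcal T_C$. As the transitions of $\rho$ are always present, components are intervals. Position $i$ is the least element of its component if and only if no active arc leads from a position $\ge i$ to a position $<i$.

The *summary* of a component $I$ consists of two sets of constant size:

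- $A_I$ contains $(\chi(i),m,\chi(j))$ for every active arc $(i,m,j)$ with $i,j\in I$. We view $A_I$ as an $M$-labelled graph on the colours.
- $B_I$ contains $(\chi(i),q)$ for every long configuration $(i,q)$ with $i\in I$ that escapes or has an active arc $(i,m,j)$ with $j>\max I$ and $qm\in P(j)$.

**Lemma 4.6 (Summaries determine profiles).** *A long configuration $(i,q)$ with $i\in I$ is winning if and only if $A_I$ has*

1. *a finite walk from $\chi(i)$ to a colour $c$, with labels $m_1,\ldots,m_k$ for some $k\ge0$, such that $(c,qm_1\cdots m_k)\in B_I$, or*
2. *an infinite walk from $\chi(i)$, with labels $m_1,m_2,\ldots$, such that $ux_1x_2\ldots\in L$ for words $u,x_1,x_2,\ldots$ of classes $q,m_1,m_2,\ldots$.*

*Proof.* Take a path witnessing that $(i,q)$ is winning and cut it at its visits to $\rho$. If it consists of infinitely many excursions between positions of $I$, then their colours and classes form a walk as in 2. Otherwise, after finitely many such excursions, it either leaves $\rho$ forever or takes an excursion to a position above $\max I$. This gives a walk as in 1.

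Conversely, take a walk as in 1 or 2. Realise its $t$-th edge by an excursion of $\mathcal T_C$ between positions of $I$, with word $x_t$. In case 1, also choose a configuration $(i',qm_1\cdots m_k)$ that witnesses membership in $B_I$. This configuration is winning, say by a path with word $w$.

These pieces need not fit together. However, each piece starts at a position of $I$ that has the same colour as the end of the previous piece, or as $i$ in the case of the first piece. By Lemma 4.5, we can close the gaps by paths with harmless words $d_0,d_1,\ldots$.

Choose a word $u'a$ of class $q$ with $u'$ long and $a=\lambda(r_i)$. Then $a\sqsubseteq ad_0$ and $x_t\sqsubseteq x_td_t$. In case 2, we have $u'ax_1x_2\ldots\in L$, so Lemma 4.4(b) gives
$$u'(ad_0)(x_1d_1)(x_2d_2)\ldots\in L.$$
In case 1, we have $u'ax_1\ldots x_kw\in L$ and therefore $u'(ad_0)(x_1d_1)\ldots(x_kd_k)w\in L$. In both cases, the assembled path shows that $(i,q)$ is winning. ∎

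**Lemma 4.7 (Computing the profiles).** *A single scan computes a description of all profiles.*

*Proof.* For a colour $c$ and a class $q$, let $\theta_t(c,q)$ be the largest $j>t$ with $\chi(j)=c$ and $q\in P(j)$, or $-1$ if there is none. By (4), for $j>t$ we have $q\in P(j)$ if and only if $j\le\theta_t(\chi(j),q)$. The table $\theta_t$ has $O(\log n)$ bits.

The scan stores the largest position $t$ of the current component $I$, the table $\theta_t$, the parts of $A_I$ and $B_I$ found so far, and the least target of any active arc seen so far. Initially, $t=n-1$.

On reading the bit of position $i$, the scan knows the active arcs $(i,m,j)$ and the escaping configurations at $i$. If $j\le t$, then $j\in I$, because $r_i$ reaches $r_j$ and $r_j$ reaches $r_t$. If $j>t$, then $P(j)$ is available from $\theta_t$. So the scan can update $A_I$, $B_I$ and the least target.

If the least target is now at least $i$, then $I=\{i,\ldots,t\}$ is complete. The condition in Lemma 4.6 only involves data of constant size, so the profiles in $I$ can be looked up in a fixed table. The scan computes $\theta_{i-1}$, sets $t=i-1$ and starts a new summary. It ends with $\theta_{-1}$, which describes all profiles. ∎

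Profiles only cover long configurations, and the initial configuration need not be long. After $|M|$ excursions every configuration is long, but the sets of configurations reached in between are too large to store. We prune them using the following notions.

- A position $j$ is *last* if there is no $j'$ with $j\rightsquigarrow j'$ and $P(j')=P(j)$.
- A member $(i,q)$ of a set $U$ of configurations is *first in $U$* if there is no $(i',q)\in U$ with $i'\rightsquigarrow i$.
- A configuration $(i,q)$ is *settled* if $q\in P(i)$ or $q\,h(\rho(i,j])\in P(j)$ for some $j>i$.

By (3), fewer than $R\cdot2^{|M|}$ positions are last, and fewer than $R\cdot|M|$ configurations are first in any set. Settled configurations are winning, and long winning configurations are settled.

**Algorithm 1.** Deciding whether $C$ is winning.

1. Compute the profiles.
2. Set $U_0\gets\{(0,h(\lambda(r_0)))\}$.
3. For $k=0,\ldots,|M|$:
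   - (a) If some $(i,q)\in U_k$ is settled, escapes, or has an active arc $(i,m,j)$ with $(j,qm)$ settled, return *true*.
   - (b) Let $U_{k+1}$ consist of all $(j,qm)$ such that $(i,q)\in U_k$, the arc $(i,m,j)$ is active, and $(i,q)$ is first in $U_k$ or $j$ is last.
4. Return *false*.

**Lemma 4.8 (Correctness).** *Algorithm 1 returns true if and only if $C$ is winning.*

*Proof.* For every $(i,q)\in U_k$, there is a path from $s_{\mathit{init}}$ to $r_i$ in $\mathcal T_C$ whose full label sequence has class $q$ and length at least $k+1$. If the test in step 3(a) succeeds, then one of these configurations is winning, and so is $C$.

Now suppose that $C$ is winning and the test never succeeds. We show by induction that $U_k$ contains a winning configuration for all $k\le|M|$. For $k=|M|$, this configuration is long and hence settled, which is a contradiction.

The claim holds for $k=0$. Let $(i,q)\in U_k$ be winning. It does not escape, so there is an active arc $(i,m,j)$ such that $(j,qm)$ is winning. If $(i,q)$ is first in $U_k$ or $j$ is last, then $(j,qm)\in U_{k+1}$, as required.

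Assume that neither holds. Then $k\ge1$, and there are $(i',q)\in U_k$ with $i'\rightsquigarrow i$ and a position $j'$ with $j\rightsquigarrow j'$ and $P(j')=P(j)$. Put $f=\rho(i',i]$ and $e=\rho(j,j']$. Choose a word $u$ of class $q$ with $|u|\ge2$, the word $v$ of an excursion of $\mathcal T_C$ realising the arc, and the word $w$ of a path from $r_j$ in $\mathcal T_C$ with $uvw\in L$. Then $f$ is a detour after $u$ and $e$ is a detour after $v$. By (D1), one of two cases occurs.

- $uvew\in L$. The word $uve$ is long and ends in $\lambda(r_j)$, so $h(uve)\in P(j)=P(j')$. As $h(uve)=qm\,h(\rho(j,j'])$, the configuration $(j,qm)$ is settled.
- $ufvew\in L$. In the same way, $h(ufve)\in P(j)=P(j')$. There is a path from $r_i$ to $r_{j'}$ in $\mathcal T_C$ with word $ve$, and $uf$ is long, so $h(uf)\in P(i)$. As $h(uf)=q\,h(\rho(i',i])$, the configuration $(i',q)$ is settled.

In both cases, the test succeeds for $U_k$, contrary to our assumption. ∎

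*Proof of Theorem 4.1(a).* By Lemmas 4.3 and 4.8, it suffices to implement Algorithm 1 with constantly many scans. Step 1 takes one scan by Lemma 4.7. Its result stays in memory and determines which positions are last and which configurations are settled.

We represent $U_{k+1}$ by two lists. One contains the first configurations $(i,q)$ of $U_k$, together with the bits $[r_i\in C]$. The other contains the members of $U_{k+1}$ whose position is last. Both lists have constant length. From them, $U_{k+1}$ can be reconstructed in polynomial time without access to $C$.

Given $U_0$ or such a representation of $U_k$, one scan performs the test in step 3(a) and collects the two lists for $U_{k+1}$. This is possible because the contribution of each $(i,q)\in U_k$ only depends on the memory and the bit of position $i$. Hence $|M|+2$ scans suffice. ∎

### 4.2 Hardness of computing the values

We now turn a violation of detour tolerance into a reduction. To *add a path* with a given word means to add it through fresh inner states, each with a single outgoing transition. In all constructions below, the first transition of an added path is not a transition of $\rho$. The path is therefore available exactly if its source belongs to the coalition.

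**Lemma 4.9 (Encoding bipartite graphs).** *Let $L$ not be detour-tolerant. Given a bipartite graph $H$ with non-empty sides, one can construct in polynomial time a system and a counterexample in which the vertices of $H$ are non-initial states and one of the following holds:*

1. *the winning coalitions are those containing both endpoints of some edge, or*
2. *the winning coalitions are those containing $s_{\mathit{init}}$ and both endpoints of some edge.*

*Which of the two holds does not depend on $H$.*

*Proof.* Let the sides of $H$ be $X_1,\ldots,X_p$ and $Y_1,\ldots,Y_{p'}$.

First, suppose that (D1) fails, so $uvw\in L$, $uvew\notin L$ and $ufvew\notin L$. As in Proposition 3.5, we take $w$ ultimately periodic. Start with a simple lasso $\rho$ with trace
$$u\,f^{p}\,v\,e^{p'+1}\,w,$$
whose loop lies within $w$. It is a counterexample by (R1). Let $X_i$ be the last state of the $i$-th copy of $f$, and let $Y_j$ be the last state of the $j$-th copy of $e$. Add

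- a path from $s_{\mathit{init}}$ to each $X_i$ whose word is $u$ without its first letter,
- a path from $X_i$ to $Y_j$ with word $v$ for each edge $X_iY_j$, and
- a fresh lasso with word $w$ leaving each $Y_j$.

These paths are well defined because $|u|\ge2$, $f$ ends like $u$ and $e$ ends like $v$.

Every run has a trace $uf^\alpha ve^\beta w$, where $\alpha$ and $\beta$ count the copies of $f$ and $e$ that it traverses along $\rho$. If $\beta\ge1$, this trace is not in $L$ by (R1). A run with $\beta=0$ takes an added path from some $X_i$ to some $Y_j$ and then immediately the lasso at $Y_j$. This requires both endpoints of an edge to be in the coalition.

If $ufvw\in L$, these two states also suffice, since the run can follow $\rho$ to $X_i$. This is alternative 1. If $ufvw\notin L$, an accepted run also needs $\alpha=0$, so it must take an added path from $s_{\mathit{init}}$. This is alternative 2.

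Next, suppose that (D2) fails, so $u(fvz)^\omega\in L$ and $u(fvez)^\omega\notin L$. Start with a counterexample with stem $u$ and trace
$$u\,(f^{p}\,v\,e^{p'+1}\,z)^\omega,$$
and place $X_i$ and $Y_j$ in its loop as before. Add a path from $X_i$ to $Y_j$ with word $v$ for each edge. From each $Y_j$, add a path to the first state of the loop whose inner states spell $z$.

After $u$, every run consists of infinitely many rounds of the form $f^\alpha ve^\beta z$ with $\alpha\ge1$. A round with $\beta=0$ is possible exactly if the coalition contains both endpoints of an edge. If so, repeating this round yields a trace in $L$. If not, every round has class $h(fvez)$, and no trace is in $L$. This is alternative 1. ∎

*Proof of Theorem 4.1(b).* Counting the independent sets of a bipartite graph is #P-complete [17]. Let $H$ be such a graph with $N$ vertices. Let $Q(\xi)$ be the probability that a random vertex set, containing each vertex independently with probability $\xi$, is independent. Then $H$ has $2^NQ(1/2)$ independent sets, and we can write $Q(\xi)=\sum_{j=0}^Nc_j(1-\xi)^j$.

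For $k=0,\ldots,N$, apply Lemma 4.9 to the disjoint union of $H$ and a star with $k+1$ leaves. Let $s$ be one of the leaves. The pair $(C,s)$ is switching if and only if $C$ contains the centre of the star, contains no leaf, is independent in $H$ and, in alternative 2, contains $s_{\mathit{init}}$. With $\delta\in\{1,2\}$ denoting the number of the alternative, (1) gives
$$\mathit{Resp}(s)=\int_0^1\xi^\delta(1-\xi)^kQ(\xi)\,d\xi=\sum_{j=0}^N G_{kj}\,c_j,\qquad G_{kj}=\frac{\delta!\,(k+j)!}{(\delta+k+j+1)!}.$$
The matrix $G$ is the Gram matrix of the linearly independent functions $(1-\xi)^j$ for the weight $\xi^\delta$ on $[0,1]$. It is therefore invertible. Solving the linear system recovers $Q$ from $N+1$ responsibility values in polynomial time.

All values are integer multiples of $1/|S|!$, so binary search reduces the computation problem to the threshold problem. Finally, for $k=0$, the number of switching pairs of $s$ is the number of independent sets of $H$ times a known power of two. ∎

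### 4.3 Hardness of determining the responsible states

For stutter-invariant objectives, a run can pass through many equally labelled states without affecting acceptance. This allows us to encode paths instead of single edges.

**Lemma 4.10 (Encoding acyclic graphs).** *Let $L$ be stutter-invariant and not detour-tolerant. Given a directed acyclic graph $D$ with vertices $g_1,\ldots,g_N$ in topological order, one can construct in polynomial time a system and a counterexample in which these vertices are states, such that a coalition is winning if and only if it contains all vertices of some path from $g_1$ to $g_N$ in $D$.*

*Proof.* If (D1) fails, put $x=uv$. Then $xw\in L$ and $xew\notin L$ for an ultimately periodic $w$. Otherwise (D2) fails, and we put $x=fv$. Then $u(xz)^\omega\in L$ and $u(xez)^\omega\notin L$. In both cases, $x$ and $e$ end in the same letter $a$. Replacing $e$ by $ee$, we may assume $|e|\ge2$.

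Take a counterexample with trace $xe^Nw$ in the first case and $u(xe^Nz)^\omega$ in the second, laid out as in Lemma 4.9. Let $g_i$ be the state at the end of the factor $xe^{i-1}$. It has label $a$. Add every edge of $D$ as a transition. At $g_N$, add a fresh lasso with word $w$ in the first case. In the second case, add a path from $g_N$ to the first state of the loop whose inner states spell $z$.

After each visit to $g_1$, a run reads a finite product of factors $a$ (edges of $D$) and $e$ (segments of $\rho$), followed by $w$ or $z$. Each factor $a$ is preceded by the letter $a$. By stutter invariance, these factors can be deleted without affecting membership in $L$.

A product without $e$ is possible exactly if the coalition contains a path from $g_1$ to $g_N$ in $D$. If so, using this path after every visit to $g_1$ yields a trace in $L$. If not, each product reduces to a positive power of $e$, and no trace is in $L$ by (R1). ∎

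*Proof of Theorem 4.2.* Whether a coalition is winning is decidable in polynomial time. Positivity is therefore in NP, by guessing a switching pair. Moreover, $|S|!\cdot\mathit{Resp}(s)$ counts the orderings of $S$ in which $s$ forms a switching pair with the set of its predecessors. This is a #P function, so the threshold problem is in PP.

For hardness, let $\varphi$ be a 3-CNF formula with $m\ge1$ clauses, and let $\#\varphi$ be the number of satisfying assignments to the variables occurring in it. Let $V_k$ have one vertex for each assignment to the variables of clause $k$ that satisfies this clause. Let $V'_k$ be a copy of $V_k$. The graph $D$ has $N$ vertices, arranged in the layers
$$\{g_1\},\ V_1,\ldots,V_m,\ \{s\},\ V'_1,\ldots,V'_m,\ \{g_N\}.$$
It contains all edges from each layer to the next. In addition, for all $k,l$, including $k=l$, it has a *shortcut* from $\sigma\in V_k$ to the copy of $\tau\in V_l$ whenever $\sigma$ and $\tau$ disagree on a common variable. Apply Lemma 4.10 to $D$. By (1), we may ignore the states that are not vertices of $D$.

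A path through $s$ uses no shortcut. So if $(C,s)$ is switching, then $C$ meets every layer other than $\{s\}$. For any such $C$ with $s\notin C$, the coalition $C\cup\{s\}$ is winning, and $C$ is losing exactly if it contains both endpoints of no shortcut.

The shortcuts with $k=l$ force $C$ to contain exactly one vertex $\sigma_k$ of $V_k$ and, from $V'_k$, exactly its copy. The remaining shortcuts force $\sigma_1,\ldots,\sigma_m$ to agree. Conversely, every such consistent choice avoids all shortcuts. Hence the switching pairs of $s$ correspond bijectively to the satisfying assignments, and all of them have $|C|=2m+2$. Therefore,
$$\mathit{Resp}(s)=\#\varphi\cdot\frac{(2m+2)!\,(N-2m-3)!}{N!}.$$
Deciding $\#\varphi>0$ is NP-complete, and deciding $\#\varphi>K$ for a given binary number $K$ is PP-complete [19]. This proves both lower bounds. A multiplicative approximation would decide positivity. ∎

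**Remark 4.11.** Stutter invariance cannot be dropped from the statement on positivity. Consider the objective $\lozenge(a\wedge\bigcirc b\wedge\bigcirc\bigcirc c)$ from Example 3.4. An accepted run can be modified to reach its occurrence of $abc$ with at most one deviation from $\rho$, and to stay on $\rho$ once it is on $\rho$ after completing that occurrence. Minimal winning coalitions thus have at most three states. A state is responsible exactly if it lies in one of them, so positivity is in P, although computing the values is #P-hard.

## 5 Responsibility for standard objectives

This section applies the classification to common objectives. For Büchi objectives, colours and pruning are unnecessary, which gives an explicit bound.

**Proposition 5.1 (Generalised Büchi objectives).** *Let the objective $\square\lozenge F_1\wedge\ldots\wedge\square\lozenge F_k$, with $k\ge1$ and $F_j\subseteq S$, be part of the input. After polynomial preprocessing, the optimistic responsibility of a state is computable with $O(2^kn^4)$ arithmetic operations on numbers with $O(n\log n)$ bits.*

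*Proof.* Every state of $\rho$ is reachable in $\mathcal T_C$. A run that visits $\rho$ infinitely often eventually uses only excursions within one component. Conversely, any finite set of excursions of $\mathcal T_C$ within one component can be traversed repeatedly by a single run. Hence $C$ is winning if and only if some state of $\rho$ has an accepting path in $\mathcal T_C$ that never returns to $\rho$, or the excursions of $\mathcal T_C$ within some component together visit every $F_j$.

For each position $i$ and each value of its bit, graph searches precompute whether such a path exists from $r_i$ and the least target of an excursion from $r_i$. For each $t$, they also precompute which sets $F_j$ are visited by excursions from $r_i$ to positions $\le t$.

A single pass now detects the components as in Lemma 4.7. It stores the largest position of the current component, the least target so far and the indices $j$ seen in this component. It enters an absorbing accepting state as soon as one of the two conditions holds. There are $O(2^kn^2)$ memory contents. The dynamic program of Lemma 4.3 has $n$ steps and tracks $n+1$ sizes, which gives the bound. ∎

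A *Muller objective* is given by a family $\mathcal F$ of non-empty subsets of $\Sigma$. It accepts a word if the set of letters occurring infinitely often is in $\mathcal F$. Parity objectives are the case where $\Sigma\subseteq\mathbb N$ and $\mathcal F$ consists of the sets with even maximum.

**Proposition 5.2 (Muller and parity objectives).** *A Muller objective is detour-tolerant if and only if $\mathcal F$ is closed under supersets. For parity objectives, the optimistic positivity problem is NP-complete, the threshold problem is PP-complete and the computation problem is #P-hard. Hardness already holds for the colours $0$ and $1$, i.e. for co-Büchi objectives.*

*Proof.* Condition (D1) holds because finite prefixes are irrelevant. If $\mathcal F$ is closed under supersets, then (D2) holds as well. Otherwise, take $A\subseteq B$ with $A\in\mathcal F$ and $B\notin\mathcal F$. Let $u=f=v$ be an idempotent word whose set of letters is $A$. Let $e$ be a detour after $v$ whose set of letters is $B$, and let $z$ be empty. These words violate (D2).

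For the colours $0$ and $1$, we have $\{0\}\in\mathcal F$ and $\{0,1\}\notin\mathcal F$. Muller objectives are stutter-invariant, so Theorems 4.1 and 4.2 apply. The upper bounds remain valid for unboundedly many colours, because the existence of a run satisfying a parity condition is decidable in polynomial time. ∎

**Remark 5.3 (Safety, until and response).** Over $\{a,b,c\}$, the stutter-invariant objectives $\square\neg c$, $\square(c\to\lozenge b)$ and $a\,\mathsf U\,b$ all violate (D1). Take $u=aa$, $f=a^\kappa$, $v=a$ and $e=(ca)^\kappa$, with $w=a^\omega$ for the first two and $w=b^\omega$ for the third. All three are therefore hard.

For safety, this does not contradict the polynomial algorithm of [1], which is also listed in [3]. That algorithm concerns counterexamples that end in a bad state (see also [4]), whereas the lasso in our reduction passes through bad states many times. If bad states are absorbing, then $\square\neg F$ and $\square\lozenge\neg F$ hold on the same runs, and Proposition 5.1 applies.

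**Remark 5.4 (Pessimistic thresholds).** In the pessimistic setting, an opponent resolves the choices of $\mathcal T_C$ at all states outside $C$. For reachability and Büchi objectives, [3] places the threshold problem between NP and PSPACE. It is PP-complete.

Membership follows as in Theorem 4.2, since these games are solvable in polynomial time. For hardness, take the graph $D$ from that proof with initial state $g_1$. Add a transition from every vertex to a losing sink $\bot$ and a transition from $g_N$ to a target sink, and let $\rho=g_1\bot^\omega$. Again, a coalition wins exactly if it contains a path from $g_1$ to $g_N$.

## 6 Conclusion

For every fixed ω-regular objective, optimistic backward responsibility is either computable in polynomial time or #P-hard, and detour tolerance decides which case applies. The boundary is not determined by the number or size of minimal winning coalitions. Büchi objectives are tractable although both can be large, while co-Büchi objectives are hard. What matters is whether being forced to follow the counterexample for longer can spoil an accepted run.

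For stutter-invariant objectives, the same boundary governs the positivity problem. Remark 4.11 shows that this fails in general, and we leave the classification of positivity for the remaining objectives open. We also do not know whether the degree of the polynomial in Theorem 4.1(a) can be made independent of the objective, as it is for generalised Büchi objectives.
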